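# A Short Proof That Cross-Validation Selects the Better Model Selection Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Yang (2015) state two theorems on cross-validation (CV): that it chooses correctly between AIC and BIC, and a general result from which they derive the first. We prove the AIC–BIC theorem at full strength, with the same splitting ratio and fewer assumptions. The proof uses only Chebyshev's inequality, the Cauchy–Schwarz inequality and the central limit theorem, and it needs neither smoothness nor fourth moments. The general theorem is false as printed. We give a counterexample, and prove in a few lines a corrected version with the best possible exponent.

**Key words:** AIC, BIC, cross-validation, data splitting ratio, selection consistency

## 1 Introduction

Which of AIC (Akaike, 1973) and BIC (Schwarz, 1978) estimates a regression function better depends on something the analyst does not know. BIC is efficient when a candidate model is correct, and AIC typically is when none is (Shao, 1997). Zhang and Yang (2015), henceforth ZY, showed that CV can make the choice. Their Theorem 1 says that the right criterion is found with probability tending to one if the training size diverges and is negligible relative to the validation size.

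Their proof has two layers. One is a general consistency result, their Theorem 2, for whose central step they refer to Yang (2007). The other verifies the conditions of that result. It compares the $L_4$ and $L_2$ errors of series estimators by Rosenthal's inequality and a count of fourfold trigonometric products, and it bounds the $L_\infty$ error through smoothness.

The first layer has since been revisited. Wager (2020) gives a brief argument for estimators with polynomial rates slower than the parametric one. Zhang, Ding and Yang (2023) remove the $L_\infty$ condition and keep the $L_4$ condition, referring back to ZY for the case of AIC and BIC. Lei (2025, Theorem 3.3) streamlines and strengthens Yang's theorem. Closest to our Lemma 1, Zheng, Xu and Yang (2026, Theorem 4) obtain consistency from the ratio of the variance of a paired score difference to its squared mean. We know of no simplification of the second layer, which makes up most of the proof in ZY.

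In this article that layer is replaced by one observation. At sample size $n$, the squared $L_\infty$ error of either estimator is at most of order $n$ times its own squared $L_2$ error. This crude bound is enough, because the unknown $L_2$ error then cancels from Chebyshev's inequality and only the splitting ratio remains.

Theorem 2 of ZY cannot be proved as printed: both of its conclusions can fail when the competitors are close. We show which exponent has to change and prove the corrected statement.

Section 2 fixes notation and states the one lemma we need. Section 3 treats AIC and BIC, Section 4 treats general procedures, and Section 5 compares the old and new arguments. Complete proofs follow in the Appendix.

## 2 Cross-validation for comparing procedures

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)$, where

$$Y=\mu(X)+\varepsilon,\qquad E(\varepsilon|X)=0,\qquad E(\varepsilon^2|X)\le\overline\sigma^2 . \tag{1}$$

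The variance bound is Condition 0 of ZY and is assumed throughout. Norms refer to the distribution of $X$. Statements with $O_p$ may ignore events of vanishing probability.

Each procedure $\delta$ in a fixed finite set $\Lambda$ produces an estimator $\widehat\mu_{k,\delta}$ from $k$ observations. A splitting uses $n_t$ observations for fitting and the other $n_v=n-n_t$, indexed by $I_v$, to compute

$$CV(\delta;I_v)=\frac1{n_v}\sum_{i\in I_v}\big(Y_i-\widehat\mu_{n_t,\delta}(X_i)\big)^2 .$$

Let $\mathcal S$ be a collection of such splittings, chosen independently of the data. The voting rule $CV_v$ picks the procedure that attains the smallest error most often. The averaging rule $CV_a$ picks the one with the smallest average error. We say that **CV consistently selects** $\delta^*$ if the chosen procedure $\widehat\delta$ satisfies $P(\widehat\delta=\delta^*)\to1$, both for $CV_v$ with arbitrary $\mathcal S$ and for $CV_a$ with $|\mathcal S|$ bounded. These are the cases covered by ZY.

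Given $\delta^*$ and a rival $\delta$, write

$$f=\mu-\widehat\mu_{n_t,\delta^*},\qquad g=\mu-\widehat\mu_{n_t,\delta},\qquad L=\|g\|_2^2,\qquad \Delta=\|g\|_2^2-\|f\|_2^2 .$$

When $f,g$ are bounded and $\Delta>0$, put

$$Q_n=\frac{\big(4\overline\sigma^2+\|f+g\|_\infty^2\big)\,\|g-f\|_2^2}{n_v\,\Delta^2}, \tag{2}$$

and otherwise put $Q_n=\infty$. By the triangle inequality, $\|g-f\|_2^2\le4L$ when $\Delta>0$.

**LEMMA 1** *If $Q_n\to0$ in probability for each rival, then CV consistently selects $\delta^*$.*

We claim no novelty for the lemma. Besides the work cited above, bounding the variance of a loss difference by a squared distance is standard in oracle inequalities (e.g., van der Vaart et al., 2006). The passage from one splitting to many follows Yang (2007) and ZY.

## 3 Choosing between AIC and BIC

Let $X$ be uniform on $[0,1]$, and let $\varphi_0=1$, $\varphi_1=\sqrt2\cos(2\pi x)$, $\varphi_2=\sqrt2\sin(2\pi x),\dots$ be the trigonometric basis. The fixed function $\mu=\sum_{j\ge0}\alpha_j\varphi_j$ is estimated from $k$ observations by

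$$\widehat\mu_{k,m}=\sum_{j=0}^m\widehat\alpha_j\varphi_j,\qquad \widehat\alpha_j=\frac1k\sum_{i=1}^kY_i\varphi_j(X_i),\qquad m\ge1 .$$

With $\sigma^2=E\varepsilon^2$, the orders $\widehat m_{AIC}$ and $\widehat m_{BIC}$ minimize

$$RSS(m)+\lambda\sigma^2m,\qquad RSS(m)=\sum_{i=1}^k\big(Y_i-\widehat\mu_{k,m}(X_i)\big)^2, \tag{3}$$

for $\lambda=2$ and $\lambda=\log k$, respectively. The estimators $\widehat\mu_{k,AIC}$ and $\widehat\mu_{k,BIC}$ use these orders, with ZY's tie-breaking rule: if the orders coincide, AIC takes one more term.

The case is *parametric* if only finitely many $\alpha_j$ are nonzero, and then $m^*$ denotes the smallest $m\ge1$ whose model contains $\mu$. Otherwise it is *nonparametric*.

**Assumption 0:** $\sigma^2>0$, $\mu$ is bounded, and $B=\sup_m\|\sum_{j>m}\alpha_j\varphi_j\|_\infty<\infty$.

**Assumption 1:** In the parametric case, $P(\widehat m_{BIC}=m^*)\to1$. In the nonparametric case, with $r_k=\inf_m\|\mu-\widehat\mu_{k,m}\|_2$, we have $\|\mu-\widehat\mu_{k,AIC}\|_2/r_k\to1$ in probability and $P(\|\mu-\widehat\mu_{k,BIC}\|_2\ge c\,r_k)\to1$ for some $c>1$.

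**THEOREM 1** *Under (1) and Assumptions 0–1, let $n_t\to\infty$ and $n_t/n_v\to0$. Then CV consistently selects BIC in the parametric case and AIC in the nonparametric case.*

**Remarks:**

1. This contains Theorem 1 of ZY. Assumption 1 is their hypothesis, unchanged. Their condition $0<E(\varepsilon^4|X)\le\overline\sigma^4$ gives the variance bound in (1) and $\sigma^2>0$. They assume that $\mu$ is bounded and that $\limsup_m\|\sum_{j>m}\alpha_j\varphi_j\|_\infty<\infty$, which gives $B<\infty$.

2. We do not use their assumptions of differentiability, fourth moments, homoscedasticity, or comparable $L_4$ and $L_2$ approximation errors. ZY remark that without differentiability one may need $n_v/n_t^2\to\infty$. The theorem shows that one does not. Even $B<\infty$ can be dropped, as noted after the proof.

3. The proof uses (3) only to see that both orders are $O_p(k)$ and that $\widehat m_{AIC}\ge\widehat m_{BIC}$. It therefore also covers the log-likelihood criteria for unknown $\sigma^2$, with orders at most the sample size (a bound ZY also use).

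**COROLLARY 3.1** *Under the conditions of Theorem 1, in both cases,*

$$\frac{\|\mu-\widehat\mu_{n,\widehat\delta}\|_2}{\inf_{m\ge1}\|\mu-\widehat\mu_{n,m}\|_2}\to1\quad\text{in probability.}$$

## 4 Choosing among general procedures

Now the distribution of $(X,Y)$ may change with $n$, as in high-dimensional regression. The conditions of ZY are listed below. They are understood to apply to fits on the training sample as well as on the full sample.

- **Condition 1.** $\|\mu-\widehat\mu_{n,\delta}\|_\infty=O_p(A_n)$ for all $\delta$.
- **Condition 2.** There are $\delta^*$ and $0<\xi_n\le1$ with the following property. For each $\delta\ne\delta^*$ and $\epsilon>0$, some $c_\epsilon>0$ satisfies, for all large $n$,
$$P\big(\|\mu-\widehat\mu_{n,\delta}\|_2^2\ge(1+c_\epsilon\xi_n^2)\|\mu-\widehat\mu_{n,\delta^*}\|_2^2\big)\ge1-\epsilon .$$
- **Condition 3.** $\|\mu-\widehat\mu_{n,\delta}\|_4/\|\mu-\widehat\mu_{n,\delta}\|_2=O_p(D_n)$ for all $\delta$.
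- **Condition 4.** For all $\delta$, both $\|\mu-\widehat\mu_{n,\delta}\|_2/a_{n,\delta}$ and its reciprocal are $O_p(1)$.

Put $\underline a_n=\min_{\delta\ne\delta^*}a_{n,\delta}$. Theorem 2 of ZY asserts that if these conditions hold and

$$n_t,n_v\to\infty,\qquad n_vD_{n_t}^{-4}\to\infty,\qquad \frac{\sqrt{n_v}\,\xi_{n_t}\underline a_{n_t}}{1+A_{n_t}}\to\infty, \tag{4}$$

then CV consistently selects $\delta^*$ and

$$R_n:=\frac{\|\mu-\widehat\mu_{n,\widehat\delta}\|_2}{\min_{\delta\in\Lambda}\|\mu-\widehat\mu_{n,\delta}\|_2}\to1\quad\text{in probability.}$$

### 4.1 A counterexample

Two estimators can have nearly equal losses and yet lie on opposite sides of the truth. Let $\mu=0$, and let $Y\sim N(0,1)$ be independent of $X$. For any sequences $a_k,\xi_k\in(0,1]$, define constant estimators

$$\widehat\mu_{k,\delta_1}=a_k,\qquad \widehat\mu_{k,\delta_2}=\begin{cases}-(1+\xi_k^2)a_k,&\text{if }\sum_{i\le k}Y_i>0,\\ -2a_k,&\text{otherwise.}\end{cases}$$

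Conditions 1–4 hold with $\delta^*=\delta_1$, $c_\epsilon=A_k=D_k=1$ and $a_{k,\delta}=a_k$. Let $\Phi$ be the standard normal distribution function.

**PROPOSITION 1** *With a single splitting,*

$$P(\widehat\delta=\delta_2)\ge\tfrac12\,\Phi\big(-\tfrac12\sqrt{n_v}\,\xi_{n_t}^2a_{n_t}\big). \tag{5}$$

*If $a_k=\xi_k=k^{-1/5}$ and $n_t=\lfloor n/2\rfloor$, then (4) holds, but $\liminf_n P(\widehat\delta=\delta_2,\ R_n=2)\ge1/8$.*

### 4.2 The corrected theorem

**THEOREM 2** *Assume (1), Conditions 1, 2 and 4, and $n_t\to\infty$. Suppose that either*

*(a) $\sqrt{n_v}\,\xi_{n_t}^2\,\underline a_{n_t}/(1+A_{n_t})\to\infty$; or*

*(b) $\sqrt{n_v}\,\xi_{n_t}\,\underline a_{n_t}/(1+A_{n_t})\to\infty$, and $\|g-f\|_2^2=O_p(\Delta)$ for each rival.*

*Then CV consistently selects $\delta^*$, and $R_n\to1$ in probability.*

**Remarks:**

1. Condition 3 and the requirement on $D_n$ are not needed.

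2. By (5), requirement (a) is necessary for consistency in the example, whatever the sequences $a_k$ and $\xi_k$. Thus the exponent 2 cannot be lowered. The same exponent appears in Theorem 1 of Zhang, Ding and Yang (2023), whose relative gap corresponds to $\xi_n^2$ and who use an $L_4$ condition in place of Condition 1.

3. Part (a) contains ZY's statement whenever $\xi_n$ is bounded away from zero. It contains all of that statement if $\xi_n^2$ in Condition 2 is replaced by $\xi_n$.

4. Part (b) retains the printed splitting requirement. Its extra condition holds for nested orthogonal series estimators when the smaller model is correct, since then $g-f$ is orthogonal to $f$ and $\|g-f\|_2^2=\Delta$.

## 5 Concluding remarks

Why is so little needed for Theorem 1? The original proof sets out to verify $A_n=D_n=1$, which is much more than the splitting ratio calls for. For either estimator, the error $h$ satisfies $\|h\|_\infty=O_p(\sqrt n\,\|h\|_2)$. This gives only $D_n=n^{1/4}$, and it allows the $L_\infty$ error to diverge. But a large $L_\infty$ error then forces a large $L_2$ error, and hence a large gap between the competitors.

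The underlying inequality, (8) below, holds for every sample and every order at once. Data-driven orders therefore need no separate treatment, whereas the moment bounds in ZY are computed for a nonrandom order.

We have kept the restriction that $|\mathcal S|$ be bounded for $CV_a$. ZY's conjecture that it can be removed is not addressed here.

## Appendix: Proofs

**Proof of Lemma 1:**

Fix a splitting and a rival $\delta$, and condition on training data for which $Q_n<\infty$. Then $CV(\delta;I_v)-CV(\delta^*;I_v)$ is the average of $n_v$ independent copies of

$$W=(\varepsilon+g)^2-(\varepsilon+f)^2=(g-f)(2\varepsilon+f+g),$$

with $f,g$ evaluated at $X$. By (1),

$$E(W|X)=g^2-f^2,\qquad E(W^2|X)\le(g-f)^2\big(4\overline\sigma^2+(f+g)^2\big).$$

So the average has mean $\Delta$ and variance at most $Q_n\Delta^2$. By Chebyshev's inequality, it is nonpositive with conditional probability at most $Q_n$.

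Call a splitting *bad* if $\delta^*$ is not its unique minimizer. Each splitting is bad with probability at most $\pi_n=\sum_{\delta\ne\delta^*}E\min(1,Q_n)$, which tends to zero by bounded convergence. Voting can fail only if at least half the splittings are bad, an event of probability at most $2\pi_n$ by Markov's inequality. Averaging can fail only if some splitting is bad, an event of probability at most $|\mathcal S|\pi_n$. ∎

**Proof of Theorem 1 and Corollary 3.1:**

Put $k=n_t$. Let $\delta^*$ be BIC in the parametric case and AIC otherwise. Orthonormality gives

$$L_k(m):=\|\mu-\widehat\mu_{k,m}\|_2^2=\sum_{j\le m}(\widehat\alpha_j-\alpha_j)^2+\sum_{j>m}\alpha_j^2 . \tag{6}$$

The variance of $Y\varphi_j(X)$ is finite and at least $E(\varepsilon^2\varphi_j^2(X))>0$. By the central limit theorem, for each fixed $j$,

$$k(\widehat\alpha_j-\alpha_j)^2\ \text{ and its reciprocal are }O_p(1). \tag{7}$$

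*Step 1: $P(\Delta>0)\to1$ and $L/\Delta=O_p(1)$.* This step follows ZY. In the nonparametric case, Assumption 1 gives $\|g\|_2\ge\frac{1+c}2\|f\|_2>0$ with probability tending to one, which suffices.

In the parametric case, compare each criterion in (3) at the two selected orders and add the inequalities. This gives $(\log k-2)(\widehat m_{AIC}-\widehat m_{BIC})\ge0$. After tie-breaking, AIC thus uses strictly more terms than BIC once $k\ge8$. On the event $\widehat m_{BIC}=m^*$, (6) yields $\|f\|_2^2=L_k(m^*)$ and $\Delta\ge\widehat\alpha_{m^*+1}^2$. By (7), $L_k(m^*)=O_p(1/k)$ and $1/\Delta=O_p(k)$. Hence $L/\Delta=1+\|f\|_2^2/\Delta=O_p(1)$.

*Step 2: $4\overline\sigma^2+\|f+g\|_\infty^2=O_p(kL)$.* By the Cauchy–Schwarz inequality and (6), for every $m$,

$$\|\mu-\widehat\mu_{k,m}\|_\infty\le B+\sqrt2\sum_{j\le m}|\widehat\alpha_j-\alpha_j|\le B+\sqrt{2(m+1)L_k(m)} . \tag{8}$$

Both selected orders are $O_p(k)$, because comparison with $m=1$ in (3) gives

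$$\lambda\sigma^2(\widehat m-1)\le RSS(1)\le2\sum_{i\le k}Y_i^2+2k\|\widehat\mu_{k,1}\|_\infty^2=O_p(k).$$

When $\Delta>0$, both squared losses are at most $L$. So (8) gives $4\overline\sigma^2+\|f+g\|_\infty^2=O_p(1+kL)$. This is $O_p(kL)$ by (7), since $kL\ge k(\widehat\alpha_0-\alpha_0)^2$.

*Step 3.* Substituting into (2),

$$Q_n\le\frac{O_p(kL)\cdot4L}{n_v\Delta^2}=O_p\Big(\frac{n_t}{n_v}\Big).$$

Lemma 1 now proves the theorem.

In the nonparametric case, the corollary follows from the theorem and Assumption 1. In the parametric case, (6) gives $L_n(m)\ge L_n(m^*)$ for $m\ge m^*$, and $L_n(m)\ge\alpha_{m^*}^2>0$ for $1\le m<m^*$. Also $L_n(m^*)\to0$ in probability. So with probability tending to one, $m^*$ minimizes the loss, CV picks BIC, and BIC picks $m^*$. ∎

*Dropping $B<\infty$ (not needed for ZY's statement).* The Fejér mean $F_N$ multiplies frequency $l$ by $(1-|l|/N)_+$ and does not increase the $L_\infty$ norm (Zygmund, 1959, Chapter III). The de la Vallée Poussin mean $T=2F_{2m}-F_m$ fixes $\widehat\mu_{k,m}$. Its multipliers lie in $[0,1]$, and fewer than $4m$ of them are nonzero. For $h=\mu-\widehat\mu_{k,m}$ we have $h=(\mu-T\mu)+Th$, so Cauchy–Schwarz gives $\|h\|_\infty\le4\|\mu\|_\infty+2\sqrt{mL_k(m)}$. This can replace (8).

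**Proof of Proposition 1:**

Let $\overline Y_t$ and $\overline Y_v$ be the training and validation means. Then $U=\sqrt{n_t}\,\overline Y_t$ and $V=\sqrt{n_v}\,\overline Y_v$ are independent standard normal variables. Put $b_n=\frac12\sqrt{n_v}\,\xi_{n_t}^2a_{n_t}$.

Of two constant estimators, CV prefers the one nearer to $\overline Y_v$. When $U>0$, their midpoint is $-\frac12\xi_{n_t}^2a_{n_t}$. So $\delta_2$ is selected on $\{U>0,\ V<-b_n\}$, which proves (5).

For the stated sequences, $\sqrt{n_v}\,\xi_{n_t}a_{n_t}$ is of order $n^{1/10}$, so (4) holds, while $b_n$ is of order $n^{-1/10}$. On the event

$$\{U>0,\ \ V<-b_n,\ \ \sqrt{n_t}\,U+\sqrt{n_v}\,V\le0\},$$

CV selects $\delta_2$ and its full-sample estimate is $-2a_n$, so $R_n=2$. The probability of this event tends to $P(U>0,\ V<-U)=1/8$. ∎

**Proof of Theorem 2:**

Fix a rival and omit the subscript $n_t$. By Condition 2 and $\xi\le1$, for large $n$ we have $\Delta\ge c_\epsilon\xi^2L/(1+c_\epsilon)$ with probability at least $1-\epsilon$. Condition 4 gives $1/L=O_p(\underline a^{-2})$. Hence $P(\Delta>0)\to1$, $L/\Delta=O_p(\xi^{-2})$ and $1/\Delta=O_p(\xi^{-2}\underline a^{-2})$. With Condition 1, (2) becomes

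$$Q_n=O_p\Big(\frac{(1+A)^2}{n_v\,\xi^2\underline a^2}\Big)\cdot\frac{\|g-f\|_2^2}{\Delta}.$$

The last factor is at most $4L/\Delta=O_p(\xi^{-2})$, and under (b) it is $O_p(1)$. So $Q_n\to0$ in probability under either (a) or (b), and Lemma 1 applies. By Condition 2, $\delta^*$ also has the smallest full-sample loss with probability tending to one. Therefore $P(R_n=1)\to1$. ∎
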